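# How much corruption can the Tukey median withstand on continuous data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Tukey median of a continuous symmetric distribution has breakdown point $1/3$ when outliers are added. When mass can also be deleted, as in total variation (TV) corruption, the worst case in dimension $d\ge3$ is known to be $1/4$, and it is attained by four atoms. We ask what the TV breakdown point is at a given continuous distribution, and answer with an exact variational formula. For $d\ge3$ the value never exceeds $3/10$. At the Gaussian it is $0.294\ldots$ for $d=3$, and at least $0.28$ in every dimension. Its infimum over continuous elliptical distributions in $\mathbb R^3$ is $2/7$. The replacement breakdown point of a sample approaches the TV breakdown point once the sample size is a large multiple of $d$.

## 1 Introduction

The Tukey median (Tukey, 1975) maximizes, over all points, the smallest mass of a halfspace containing the point. Under additive corruption its breakdown point at continuous symmetric distributions is $1/3$ for $d\ge2$ (Donoho and Gasko, 1992; Chen and Tyler, 2002). Liu, Zuo and Wang (2016) found the exact addition breakdown point of a sample in general position, and Liu, Luo and Zuo (2016) obtained the limit $1/3$ under weak assumptions.

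Zhu, Jiao and Steinhardt (2020) showed that under TV corruption the worst case over symmetric distributions is $1/4$ for $d\ge3$. Their example consists of four coplanar atoms, so one might expect $1/3$ to return for continuous data. To our knowledge, even at the Gaussian the TV breakdown point was only known to lie in $[1/4,1/3]$.

We show that for $d\ge3$ the value $1/3$ returns at no continuous distribution, and that the value $1/4$ is too pessimistic at every elliptical one. We first reduce breakdown to a problem about covering $\mathbb R^d$ by $d$ halfspaces. In $\mathbb R^3$ we solve that problem for the Gaussian and for the worst elliptical distribution. For $d\ge4$ we give dimension-free bounds on these two constants, but do not evaluate them. Table 1 collects the results.

| Continuous distribution | Additive (known) | TV | Halfspace metric |
|---|---|---|---|
| Arbitrary, $d\ge3$ | $\le1/3$ | $\le3/10$ | $\le1/4$ |
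| Gaussian, $d=3$ | $1/3$ | $\epsilon_G=0.294\ldots$ | $1/4$ |
| Gaussian, $d\ge4$ | $1/3$ | in $[0.28,\epsilon_G]$ | $1/4$ |
| Worst elliptical, $d=3$ | $1/3$ | $2/7$ | $1/4$ |
| Worst elliptical, $d\ge4$ | $1/3$ | in $[4/15,5/18]$ | $1/4$ |

*Table 1: Breakdown point of the Tukey median in three corruption models.*

The TV results carry over to samples of size linear in $d$. In particular, the addition and replacement breakdown points of the Tukey median have different limits at the Gaussian when $d\ge3$. The finite-sample proof of Zhu et al. passes through the halfspace metric, and by the last column of Table 1 that route stops at $1/4$. We use a duality argument to go further.

Several ingredients come from earlier work. Describing maximal depth by covering halfspaces goes back to Donoho and Gasko (1992) and Rousseeuw and Ruts (1999). Placing all outliers far along a well-chosen line is the attack of Liu, Zuo and Wang (2016). Bukh (2006) used the six-partition theorem to bound simplicial depth. Our dimension-free bounds rest on an inequality of Goemans and Williamson (1995).

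## 2 Preliminaries

We fix notation, describe depth in terms of covers, and state three classical tools.

### 2.1 Tukey median and classes of distributions

Let $d\ge2$. Halfspaces are closed unless stated otherwise, and are written $H(v,t)=\{x:v^\top x\ge t\}$ with $\|v\|=1$. For a finite measure $q$ with total mass $|q|$, put
$$D(x,q)=\inf_{H\ni x}q(H),\qquad D_{\max}(q)=\max_xD(x,q).$$
The Tukey median $T(q)$ is the set of maximizers.

A distribution is *continuous* if every hyperplane has mass zero. It is *symmetric* about $\mu$ if $X-\mu$ and $\mu-X$ have the same law, which is equivalent to halfspace symmetry as defined by Zhu et al. It is *elliptical* if it is an invertible affine image of a rotation-invariant distribution. We write $\gamma$ for the standard Gaussian measure, and $\varphi,\Phi$ for the standard normal density and distribution function.

### 2.2 Corruption models and breakdown point

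The breakdown point $\epsilon^*_{\mathsf{TV}}(p^*)$ is the infimum of the $\epsilon$ for which $\bigcup\{T(p):\mathsf{TV}(p,p^*)\le\epsilon\}$ is unbounded. We define $\epsilon^*_{\widetilde{\mathsf{TV}}}(p^*)$ in the same way from the halfspace metric $\widetilde{\mathsf{TV}}(p,p^*)=\sup_H|p(H)-p^*(H)|$. Both are affine invariant. For symmetric $p^*$ both are at least $1/4$ (Zhu et al., 2020, Theorem 2 and the proof of Theorem 3).

The depth that survives deletion is
$$R(p^*,\epsilon)=\inf\{D_{\max}(q):q\le p^*,\ |q|=1-\epsilon\}.$$
If $\mathsf{TV}(p,p^*)\le\epsilon$, then $p$ dominates such a measure $q$. Every $x\in T(p)$ therefore satisfies
$$D(x,p^*)\ge D(x,p)-\epsilon\ge R(p^*,\epsilon)-\epsilon.\tag{1}$$
Since $R$ is nonincreasing in $\epsilon$, the inequality $R(p^*,\epsilon_0)\ge\epsilon_0$ implies $\epsilon^*_{\mathsf{TV}}(p^*)\ge\epsilon_0$.

### 2.3 Covers

A *cover* is a finite family of halfspaces $H_i=H(v_i,t_i)$ with union $\mathbb R^d$. By the theorem of the alternative for linear inequalities, a family is a cover if and only if some probability vector $\lambda$ satisfies
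$$\sum_i\lambda_iv_i=0,\qquad\sum_i\lambda_it_i\le0.\tag{2}$$
In a minimal cover all $\lambda_i$ are positive, and by Helly's theorem there are at most $d+1$ members.

**Lemma 1.** $D_{\max}(q)$ is the infimum of $\max_iq(H_i)$ over all covers.

*Proof.* Every cover gives an upper bound on $D_{\max}(q)$. Conversely, fix $\eta>0$. Each point is interior to a halfspace of mass at most $D_{\max}(q)+\eta$, and finitely many of these cover a given cube. If the cube is large, its complement is covered by $2d$ halfspaces of mass at most $\eta$. ∎

### 2.4 Classical tools

*Six-partition theorem* (Buck and Buck, 1949; Ceder, 1964). Every planar distribution with a density is split by three concurrent lines into six sectors of mass $1/6$. This extends to continuous distributions: convolve with a vanishing Gaussian and take a limit of the three halving lines. For $n$ points with no three collinear, the lines can be chosen so that each open sector contains at least $n/6-1$ points (see Bukh, 2006).

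*Goemans–Williamson inequality.* With $\alpha=0.878$, we have $\theta/\pi\ge\alpha(1-\cos\theta)/2$ for $\theta\in[0,\pi]$.

*Plackett's identity* (Plackett, 1954). For jointly Gaussian standard variables $Z,Z'$ with correlation $\rho$, the probability $L(t,\rho)=\mathbb P(Z\ge t,Z'\ge t)$ satisfies
$$\partial_\rho L(t,\rho)=\frac{e^{-t^2/(1+\rho)}}{2\pi\sqrt{1-\rho^2}}.\tag{3}$$

## 3 Population analysis for continuous distributions

This section characterizes the TV breakdown point and derives the bound $3/10$. Call $\epsilon$ a *breaking level* for $p^*$ if there are a cover by **at most $d$** halfspaces $H_i$ and a measure $q\le p^*$ with
$$|q|\ge1-\epsilon,\qquad q(H_i)\le\epsilon\quad\text{for all }i.\tag{4}$$
By scaling $q$ we may always assume $|q|=1-\epsilon$.

**Theorem 1.** If $p^*$ is continuous, then $\epsilon^*_{\mathsf{TV}}(p^*)$ is its least breaking level.

*Proof.* The next two lemmas give the two directions. They hold without continuity, which we will use in Section 5.

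**Lemma 2.** Suppose $|q|=1-\epsilon$, and some cover by at most $d$ halfspaces has $q(H_i)\le\epsilon$ for all $i$. Then $z\in T(q+\epsilon\delta_z)$ for points $z$ of arbitrarily large norm. If all $q(H_i)<\epsilon$, then $z$ is the only Tukey median.

*Proof.* The piecewise linear function $\max_i(v_i^\top x-t_i)$ is nonnegative and attains its minimum. Add this minimum to every $t_i$. The halfspaces shrink and still cover, and $P=\{z:v_i^\top z\le t_i\ \forall i\}$ is now nonempty. There are at most $d$ normals and they are linearly dependent, so $P$ contains a line.

Take $z\in P$ and $x\ne z$, and choose $i$ with $x\in H_i$. Then $v_i^\top(z-x)\le0$. For small $\eta>0$, the halfspace with boundary through $x$ and inner normal $v_i-\eta(z-x)$ excludes $z$. As $\eta\downarrow0$, the upper limit of its $q$-mass is at most $q(H_i)$. Thus $x$ has depth at most $q(H_i)$, while $z$ has depth at least $\epsilon$. ∎

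**Lemma 3.** Suppose every hyperplane has $p^*$-mass at most $\Delta$, and the Tukey median is unbounded on the TV ball of radius $\epsilon$ around $p^*$. Then every number above $\epsilon+2\Delta$ is a breaking level.

*Proof.* Choose $p_n$ in the ball and $x_n\in T(p_n)$ with $\|x_n\|\to\infty$ and $x_n/\|x_n\|\to e$. Choose $q_n\le\min(p_n,p^*)$ of mass $1-\epsilon$. Along a subsequence, the densities $dq_n/dp^*$ converge weakly in $L^2(p^*)$ to the density of some $q\le p^*$ of mass $1-\epsilon$. Note that $D(x_n,p_n)\le\epsilon+o(1)$.

Fix $x$. Since $x_n$ is deepest, there are halfspaces $G_n=H(v_n,v_n^\top x)$ with $p_n(G_n)\le D(x_n,p_n)+1/n$. Pass to a subsequence with $v_n\to v$, and put $G=H(v,v^\top x)$. Since $p^*(\operatorname{int}G\setminus G_n)\to0$,
$$q(G)\le\Delta+\liminf q_n(G_n)\le\Delta+\epsilon.\tag{5}$$
If $v^\top e>0$, then $G_n'=H(v_n,v_n^\top x_n)$ is eventually contained in $G_n$, and $p^*(G_n')\to0$. Also $p_n(G_n')\ge D(x_n,p_n)$. Hence $q_n(G_n)\le p_n(G_n\setminus G_n')+p^*(G_n')\to0$, and in this case $q(G)\le\Delta$.

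Fix $\eta>0$. As in Lemma 1, we obtain a minimal cover each of whose members satisfies

- (a) $q(H_i)\le\Delta+\eta$, or
- (b) $q(H_i)\le\epsilon+\Delta+\eta$ and $v_i^\top e\le0$.

Suppose it has $d+1$ members. If all were of type (b), then (2) would give $v_i\perp e$ for all $i$, and Helly's theorem in $e^\perp$ would contradict minimality. So some member, say $H_1$, is of type (a). Replace $H_1,H_2$ by
$$\{x:(\lambda_1v_1+\lambda_2v_2)^\top x\ge\lambda_1t_1+\lambda_2t_2\}\subset H_1\cup H_2.$$
Its normal is nonzero by minimality, and the new family covers by (2). In every case $\epsilon+2\Delta+2\eta$ is a breaking level. ∎

It remains to show that the infimum $\epsilon$ of the breaking levels is itself one. Two complementary halving halfspaces show that $1/2$ is a breaking level, so assume $\epsilon<1/2$. Along breaking levels tending to $\epsilon$, take limits of the densities and of $(v_i,t_i)\in S^{d-1}\times[-\infty,\infty]$. The limits cover $\mathbb R^d$, and they satisfy (4) by the argument for (5). None of them is $\mathbb R^d$, because $1-\epsilon>\epsilon$, and empty ones can be discarded. This proves Theorem 1. ∎

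By the last sentence of Lemma 2, the value does not depend on how ties in $T(p)$ are broken. In the plane, Theorem 1 gives $1/3$ for every continuous distribution.

For $d\ge3$ a third halfspace is available. A *fan* is a triple of halfspaces with pairwise nonparallel boundaries such that $\sum_i\lambda_i(v_i,t_i)=0$ for some positive weights. Apart from the boundaries, it splits space into six open wedges. The wedge $A_i$ lies in $H_i$ only, and the wedge $B_i$ lies in the other two halfspaces only. Define
$$\mathcal E=\max\Big\{\frac14,\ \max_i\frac{p^*(H_i)}2,\ \max_i\frac{1-p^*(A_i)}3,\ \frac15\sum_ip^*(H_i)\Big\}.$$

**Theorem 2.** Let $p^*$ be continuous and $d\ge3$. Then $\epsilon^*_{\mathsf{TV}}(p^*)\le\mathcal E$ for every fan, with equality for some fan when $d=3$. Moreover,
$$\epsilon^*_{\mathsf{TV}}(p^*)\le\frac3{10},\qquad\epsilon^*_{\widetilde{\mathsf{TV}}}(p^*)\le\frac14.$$
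In particular, $\epsilon^*_{\widetilde{\mathsf{TV}}}(p^*)=1/4$ if $p^*$ is also symmetric.

*Proof.* Fix a fan, and write $\{i,j,k\}=\{1,2,3\}$. By linear programming duality, the largest mass of a measure $q\le p^*$ with all $q(H_i)\le\epsilon$ is
$$\min_{w\in[0,1]^3}\sum_i\big[\epsilon w_i+p^*(A_i)(1-w_i)+p^*(B_i)(1-w_j-w_k)_+\big].$$
The minimum is attained at a vertex of the subdivision of the cube by the planes $w_j+w_k=1$. These vertices are the corners and the center of the cube. Using $\sum_ip^*(A_i)=2-\sum_ip^*(H_i)$, the values there are
$$1,\qquad\epsilon+1-p^*(H_i),\qquad2\epsilon+p^*(A_i),\qquad3\epsilon,\qquad\tfrac12\Big(3\epsilon+2-\sum_ip^*(H_i)\Big).$$
All of them are at least $1-\epsilon$ exactly when $\epsilon\ge\mathcal E$. So the fan admits a measure satisfying (4) if and only if $\epsilon\ge\mathcal E$.

Apply the six-partition theorem to the first two coordinates, and take the three halfplanes centered on alternate sectors. This fan has $p^*(A_i)=p^*(B_i)=1/6$, so $\mathcal E=3/10$. Concretely, the adversary deletes mass $1/10$ from each $B_i$.

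Now let $d=3$. The least breaking level is below $1/3$. Its cover has no subcover with two members, since that would force $1-\epsilon\le2\epsilon$. Raising the $t_i$ until $\sum_i\lambda_it_i=0$ turns it into a fan, which gives equality.

For the halfspace metric, use the six-partition fan again. Write $H_i=\{\ell_i\ge0\}$ with affine functions satisfying $\ell_1+\ell_2+\ell_3=0$. Draw $Y_i$ from $p^*$ conditioned on $B_i$. On the segment $[Y_j,Y_k]$ we have $\ell_i>0$, and $\ell_j-\ell_k$ changes sign. At its zero $Z_i$ we have $\ell_j=\ell_k<0$, so $Z_i\in A_i$. Put
$$q=p^*|_{A_1\cup A_2\cup A_3}+\frac1{12}\sum_i\operatorname{law}(Z_i).$$
Then $|q|=3/4$ and $q(H_i)=1/4$.

An open or closed halfspace $H$ that contains $Z_i$ also contains $Y_j$ or $Y_k$. It therefore contains at most twice as many of the $Z_i$ as of the $Y_i$, which gives $q(H)\le p^*(H)$. Applying this to halfspaces and their complements yields $\widetilde{\mathsf{TV}}(q+\frac14\delta_z,p^*)\le\frac14$ for every $z$. Lemma 2 completes the proof. ∎

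## 4 Population analysis for elliptical and Gaussian distributions

We now evaluate or bound the breakdown point in the standard models. Let $d\ge3$. By affine invariance we may take $p^*$ to be rotation invariant. Put $U(t)=\frac12-p^*(H(v,t))$. This function is odd and nondecreasing. It is concave on $[0,\infty)$, because a coordinate of a uniform point on a sphere has a density that is nonincreasing in $|t|$. Consequently,
$$a+b\le2\tau,\quad\tau\ge0\qquad\Longrightarrow\qquad U(a)+U(b)\le2U(\tau).\tag{6}$$
For $a,b\ge0$ this is concavity. For $a<0\le b$ it follows from $U(2\tau+|a|)\le2U(\tau)+U(|a|)$.

We describe a fan in the plane spanned by its normals. Let $-s\le0$ be its smallest offset. After a rotation and a reflection, the corresponding member is $H_1=\{x_1\le s\}$, and the three lines meet at $(s,y)$ with $y\ge0$. The other members $H_\pm$ have
$$v_\pm=(\cos\beta_\pm,\pm\sin\beta_\pm),\qquad t_\pm=s\cos\beta_\pm\pm y\sin\beta_\pm,$$
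where $\beta_\pm>0$ and $\beta_++\beta_-<\pi$. The wedges $C_\pm=\{x_1>s\}\setminus H_\pm$ are two of the $A_i$, and have opening angles $\beta_\pm$. Since $t_-\ge-s$,
$$y\le s\cot\frac{\beta_-}2,\qquad t_++t_-\le\sqrt{s^2+y^2}+s\cos\beta_--y\sin\beta_-.\tag{7}$$
The last expression is convex in $y$, and equals $s(\csc(\beta_-/2)-1)$ at $y=s\cot(\beta_-/2)$.

**Theorem 3.** The infimum of $\epsilon^*_{\mathsf{TV}}$ over continuous elliptical distributions equals $2/7$ for $d=3$, and lies in $[4/15,5/18]$ for $d\ge4$.

*Proof.* *Upper bounds.* Let $p^*=(1-a)N(0,I)+aN(0,\eta^6I)$ with $\eta\downarrow0$. Take unit vectors $u_j$ that are orthogonal to the first axis and sum to zero. Then $H_1=\{x_1\le\eta\}$ and the halfspaces $G_j=\{u_j^\top x+\eta(x_1-\eta)\ge0\}$ form a cover. With probability tending to one, the narrow component lies in $H_1$ only. We delete only from the wide component, and state all masses in the limit.

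For $d=3$, take $a=1/7$ and two opposite vectors. Delete two thirds of the wide component inside $H_1$, a mass of $2/7$. All three halfspaces retain mass $2/7$.

For $d\ge4$, take $a=1/9$ and three vectors at angles $120^\circ$. Inside $H_1$, the wide component puts mass $2/9$ on the points in two of the $G_j$, and mass $2/9$ on the points in one. Delete all of the first part and a quarter of the second, a total of $5/18$. Then $H_1$ retains $\frac59-\frac5{18}=\frac5{18}$, and each $G_j$ retains $\frac49-\frac4{27}-\frac1{54}=\frac5{18}$.

*Lower bound for $d=3$.* Suppose a fan has $\mathcal E<2/7$, so that $p^*(C_-)>1/7$. Since $t_-\le s$, we have $C_-\subset\{x_1>s\}\setminus H(v_-,s)$. On each circle about the origin, this set lies in an arc minus its rotation by $\beta_-$. Thus $p^*(C_-)\le\beta_-/(2\pi)$, and $\beta_->2\pi/7$.

As $\csc(\pi/7)<3$, the convex bound (7) gives $t_++t_-\le2s$. By (6),
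$$7\mathcal E\ge2p^*(H_1)+p^*(H_+)+p^*(H_-)=2+2U(s)-U(t_+)-U(t_-)\ge2,$$
which is a contradiction.

*Lower bound for all $d$.* Let $\epsilon=4/15$, and suppose $R(p^*,\epsilon)<\epsilon$. Lemma 1 gives $q\le p^*$ of mass $1-\epsilon$ and a cover with $q(H_i)\le\epsilon$. Then $p^*(H_i)\le2\epsilon$, so $U((-t_i)_+)\le1/30$. By Jensen's inequality and (2),
$$\sum_i\lambda_iU((t_i)_+)\le U\Big(\sum_i\lambda_i(-t_i)_+\Big)\le\frac1{30}.$$
Let $f(x)=\sum_i\lambda_i\operatorname{sign}(v_i^\top x)$. Since $q(H(v_i,0))\le\epsilon+U((t_i)_+)$, we get $\int f\,dq\le-2/15$.

If $\theta_{ij}$ is the angle between $v_i$ and $v_j$, the Goemans–Williamson inequality and (2) give
$$\int f^2dp^*=1-\frac2\pi\sum_{i,j}\lambda_i\lambda_j\theta_{ij}\le1-\alpha.$$
The function $f$ is odd, so Cauchy–Schwarz yields the contradiction
$$\frac2{15}\le\int f\,d(p^*-q)\le\Big(\epsilon\int f_+^2\,dp^*\Big)^{1/2}\le\sqrt{\epsilon(1-\alpha)/2}<0.128.\qquad∎$$

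At the Gaussian, the best fan is not centered at the mean. Put $s_\epsilon=\Phi^{-1}(2\epsilon)$ and $t_\epsilon=\Phi^{-1}(1-3\epsilon/2)$, and recall $L$ from (3).

**Theorem 4.** The TV breakdown point at a nondegenerate Gaussian in $\mathbb R^3$ is the least $\epsilon\in(2/7,1/3)$ such that
$$L\big(t_\epsilon,\ 2t_\epsilon^2/s_\epsilon^2-1\big)\le4\epsilon-1.\tag{8}$$
This number $\epsilon_G$ satisfies $0.2940<\epsilon_G<0.2942$.

*Proof.* Take the fan with $s=s_\epsilon$, $y=0$ and $\cos\beta_\pm=t_\epsilon/s_\epsilon$. Its members have masses $2\epsilon,3\epsilon/2,3\epsilon/2$, so $\gamma(A_1)\ge1-3\epsilon$. The left side of (8) is $\gamma(H_+\cap H_-)=1-2\epsilon-2\gamma(C_\pm)$. Hence (8) says that $\gamma(C_\pm)\ge1-3\epsilon$, and it implies $\mathcal E\le\epsilon$. Integrating (3) from $\rho=0$ gives the following values.

| $\epsilon$ | $s_\epsilon$ | $t_\epsilon$ | $\rho$ | Left side of (8) | $4\epsilon-1$ |
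|---|---|---|---|---|---|
| 0.2940 | 0.2224 | 0.1484 | −0.109 | $>0.177$ | 0.1760 |
| 0.2942 | 0.2234 | 0.1477 | −0.126 | $<0.176$ | 0.1768 |

It therefore suffices to show that every breaking level $\epsilon\le0.2942$ satisfies (8). Put $c=1-3\epsilon\ge0.1174$ and $g=\frac32-5\epsilon\ge0.029$. By Theorem 2, some fan has
$$s\le s_\epsilon<0.224,\qquad\gamma(C_\pm)\ge c,\qquad U(t_+)+U(t_-)-U(s)\ge g.$$
For $x\ge0$ we have $x-x^3/6\le\sqrt{2\pi}\,U(x)\le x$. So for $0\le\sigma\le0.224$,
$$2U(\tau)-U(\sigma)\ge g\quad\Longrightarrow\quad2\tau\ge\sigma+0.07.\tag{9}$$
Together with (6), this gives $t_++t_-\ge s+0.07$.

*Step 1: derivatives.* Define
$$M(r)=\int_0^\infty e^{-rx-x^2/2}dx,\qquad N(r)=\int_0^\infty xe^{-rx-x^2/2}dx=1-rM(r).$$
The function $N$ is decreasing. So is $N/M$, whose derivative is minus a variance, and $N(0)/M(0)=\sqrt{2/\pi}<0.8$. Hence $N(r)\le1/(1+1.25r)$ for $r\ge0$.

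Write $\gamma(C_+)=W(s,y,\beta_+)$, so that $\gamma(C_-)=W(s,-y,\beta_-)$. For general $(s,y,\beta)$, put $t=s\cos\beta+y\sin\beta$ and $r=s\sin\beta-y\cos\beta$. Integrating the density along the moving edge of the wedge gives
$$\partial_\beta W=\varphi(t)\varphi(r)N(r)>0,\qquad\partial_yW=\varphi(t)\varphi(r)M(r)\sin\beta>0.$$
When $s$ and $W$ are held fixed, it follows that $dt/dy=\sin\beta/N(r)$.

For $0\le s\le0.224$, define $\beta_0(s)\in(0,\pi/2)$ by $W(s,0,\beta_0)=c$. Changing $s$ moves both edges, and at $y=0$ we get $\partial_sW=\varphi(t)\varphi(r)(M(r)\cos\beta-M(0))$. Thus
$$\beta_0'(s)=\frac{M(0)-M(r)\cos\beta_0}{N(r)},\qquad r=s\sin\beta_0.\tag{10}$$

*Step 2: we show that $t_++t_-\le2s\cos\beta_0(s)$.* While $y>0$ and $\beta_+<\beta_-$, decrease $y$, keeping $s$ and $\gamma(C_\pm)$ fixed. The condition $\beta_++\beta_-<\pi$ persists, because it is equivalent to $\gamma(C_+)+\gamma(C_-)<1-\Phi(s)$.

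During this motion $\sin\beta_+<\sin\beta_-$ and $\cos\beta_++\cos\beta_->0$. So the numbers $r_\pm=s\sin\beta_\pm\mp y\cos\beta_\pm$ satisfy $r_+<r_-$, and
$$\frac{d(t_++t_-)}{dy}=\frac{\sin\beta_+}{N(r_+)}-\frac{\sin\beta_-}{N(r_-)}<0.$$
Both $t_++t_-$ and $t_-$ increase as $y$ decreases. Thus (7) and $t_++t_-\ge s+0.07$ remain valid, and it suffices to prove the claim when $y=0$ or $\beta_+\ge\beta_-$.

If $y=0$, then $\beta_\pm\ge\beta_0$ and the claim follows. Otherwise put $\beta=\beta_-\le\beta_+$. Monotonicity of $W$ gives $\beta_0\le\beta<\pi/2$. If $y\le s\tan\beta$, then $b\mapsto s\cos b+y\sin b$ decreases on $[\beta,\pi]$. Hence $t_++t_-\le2s\cos\beta$, as required.

There remains the case $s\tan\beta<y\le s\cot(\beta/2)$, which forces $\beta<\pi/3$. The convex bound in (7) equals $2s\cos\beta$ at $y=s\tan\beta$. So the claim can fail only if
$$s\,(\csc(\beta/2)-2)\ge0.07.\tag{11}$$
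Every unit direction in the wedge $C_-$ has inner product at least $\min(y,\,s\sin\beta+y\cos\beta)\ge s\tan\beta$ with the apex $(s,y)$. Polar coordinates about the apex give
$$2\pi c\le\beta N(s\tan\beta)\le\frac{\beta}{1+1.25\,s\tan\beta}.$$
Let $a=0.737<2\pi c$, so that $\beta\in[a,\pi/3]$. On this interval, convexity gives $\tan\beta\ge1.2\beta$ and $\csc(\beta/2)-2\le2.6(\pi/3-\beta)$. Therefore
$$s\,(\csc(\beta/2)-2)\le\frac{2.6}{1.5a}\cdot\frac{(\beta-a)(\pi/3-\beta)}\beta\le\frac{2.6}{1.5a}\big(\sqrt{\pi/3}-\sqrt a\big)^2<0.065.$$
This contradicts (11).

*Step 3: we increase $s$ to $s_\epsilon$.* Let $\psi(\sigma)=2U(\sigma\cos\beta_0(\sigma))-U(\sigma)$. Step 2 and (6), applied to the original fan, give $\psi(s)\ge g$.

Consider any $\sigma\in[s,s_\epsilon]$ with $\psi(\sigma)\ge g$. By (9), $\cos\beta_0\ge0.656$, so $r=\sigma\sin\beta_0\le0.17$. We have $M(r)\ge M(0)-r$ and $N(r)\ge1-rM(0)$, with $M(0)=\sqrt{\pi/2}$. Then (10) gives $\beta_0'<0.7$. With $t=\sigma\cos\beta_0$,
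$$\psi'(\sigma)=2\varphi(t)(\cos\beta_0-r\beta_0')-\varphi(\sigma)\ge\varphi(t)\big(2(0.656-0.119)-1\big)>0.$$
Hence $\psi(s_\epsilon)\ge g$, which reads $s_\epsilon\cos\beta_0(s_\epsilon)\ge t_\epsilon$. In particular $\epsilon>2/7$, and the fan at the start of the proof has $\beta_\pm\ge\beta_0(s_\epsilon)$. So its wedges satisfy $\gamma(C_\pm)\ge c$, which is (8). ∎

In higher dimensions the adversary may use more halfspaces. The next theorem shows that this gains less than $0.015$.

**Theorem 5.** Let $p^*=N(\mu,\Sigma)$ be nondegenerate and $d\ge3$. Then $R(p^*,0.28)\ge0.28$ and
$$0.28\le\epsilon^*_{\mathsf{TV}}(p^*)\le\epsilon_G.$$
If $\mathsf{TV}(p,p^*)\le\epsilon<0.28$, every $x\in T(p)$ satisfies $\|\Sigma^{-1/2}(x-\mu)\|\le\Phi^{-1}(0.72+\epsilon)$.

*Proof.* The upper bound uses the fan of Theorem 4. By (1), the other assertions follow from $R(\gamma,0.28)\ge0.28$. We first extend the Goemans–Williamson inequality to halfspaces whose boundaries miss the origin.

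**Lemma 4.** With $m=(t+t')/2$,
$$\gamma\big(H(v,t)\,\triangle\,H(v',t')\big)\ge\frac\alpha2(1-v^\top v')(1-1.87m^2).$$

*Proof.* By continuity, assume that the angle $\theta$ between $v$ and $v'$ lies in $(0,\pi)$. We may also assume $1.87m^2\le1$. For independent standard normal variables $Z,Z'$, the left side is
$$\mathbb P\Big(\big|Z\cos\tfrac\theta2-m\big|<\big|Z'\sin\tfrac\theta2-\tfrac{t-t'}2\big|\Big).$$
Shifting a centered normal variable stochastically increases its absolute value, so for fixed $m$ this is least when $t=t'$. In that case (3) shows that it equals
$$\frac1\pi\int_0^\theta e^{-m^2/(1+\cos b)}\,db\ \ge\ \frac{\theta'-m^2\tan(\theta'/2)}\pi,\qquad\theta'=\min(\theta,\pi\alpha).$$
Here we used $e^{-x}\ge1-x$ on $[0,\theta']$. By convexity, $\tan(\theta'/2)\le1.87\theta'$. The Goemans–Williamson inequality gives $\theta'/\pi\ge\alpha(1-\cos\theta)/2$, and the lemma follows. ∎

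Suppose $R(\gamma,0.28)<0.28$. By Lemma 1 there are $q\le\gamma$ of mass $0.72$ and a cover with $q(H_i)\le0.28$. Since $\gamma(H_i)\le0.56$, all $t_i\ge-0.152$. Since $1-\Phi(0.6)<0.28$, we may lower every offset above $0.6$ to $0.6$. We then raise offsets, keeping them at most $0.6$, until $\sum_i\lambda_it_i=0$.

To absorb the factor $1-1.87m^2$, we reweight the cover. Put
$$\omega_i=e^{-1.1t_i},\qquad\sum_i\lambda_i\omega_i=1+\zeta,\qquad f=\sum_i\lambda_i\omega_i(2\cdot\mathbf 1_{H_i}-1).$$
By Jensen's inequality, $\zeta\ge0$.

*Second moment of $f$.* For $x=2.2m$ with $m\ge-0.152$,
$$e^x(1-x)=1-\int_0^xye^y\,dy\le1-x^2\Big(\frac12+\frac x3\Big)\le1-1.87m^2.$$
Lemma 4 therefore gives $2\omega_i\omega_j\gamma(H_i\triangle H_j)\ge\alpha(1-v_i^\top v_j)(1-1.1t_i-1.1t_j)$. Average over $i,j$, using $\sum_i\lambda_iv_i=0$ and $\sum_i\lambda_it_i=0$. We obtain
$$\int f^2d\gamma=(1+\zeta)^2-2\sum_{i,j}\lambda_i\lambda_j\omega_i\omega_j\gamma(H_i\triangle H_j)\le(1+\zeta)^2-\alpha.\tag{12}$$

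*Mean of $f$.* Let $a=\sqrt{2/\pi}$ and $b=1.43-a$. Use $e^x\ge1+x+x^2/2+x^3/6$ and $2U(t)\le a(t-t^3/6+|t|^5/40)$. For $|t|\le0.6$ these give
$$e^{1.1t}(1.3-bt)-1.3-2U(t)\ge t^2\big(0.091-0.04|t|-0.141t^2-0.02|t|^3\big)\ge0.$$
Thus $\omega_i(1.3+2U(t_i))\le1.3-bt_i$. Averaging over $i$ yields
$$\int f\,d\gamma=-2\sum_i\lambda_i\omega_iU(t_i)\ge1.3\zeta.\tag{13}$$

*Conclusion.* We have $\int f\,dq\le(0.56-0.72)(1+\zeta)$. The density $dq/d\gamma$ takes values in $[0,1]$ and has mean $0.72$, so its variance is at most $0.2016$. By (13), its covariance with $f$ is at most $-(0.16+1.096\zeta)$. Cauchy–Schwarz and (12) now give
$$(0.16+1.096\zeta)^2\le0.2016\,(0.122+2\zeta+\zeta^2).$$
The left side minus the right side is at least $0.001-0.053\zeta+0.999\zeta^2$. This quadratic has negative discriminant and is always positive, which is a contradiction. ∎

Since $5/18<0.28$ and $2/7<\epsilon_G$, the TV breakdown point of an elliptical distribution depends on its radial law in every dimension $d\ge3$. In the other two corruption models it does not.

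## 5 Finite sample analysis

We now transfer the population results to samples. For a sample of size $n$, let $\epsilon_n^*$ be the replacement breakdown point of Donoho and Huber (1983). It is the least fraction of the points whose replacement can carry the Tukey median arbitrarily far. The replacements may depend on the whole sample.

**Theorem 6.** If $d\ge3$ and no three sample points are collinear, then $\epsilon_n^*<3/10+6/n$.

*Proof.* Project generically onto a plane and use the six-partition theorem for point sets. Keep $\lceil n/6\rceil-1$ points in each $A_i$ and $\lfloor n/15\rfloor$ points in each $B_i$. Each halfspace of the fan retains fewer than $3n/10$ points. The number of discarded points lies strictly between $3n/10$ and $3n/10+6$. Move them all to the point $z$ of Lemma 2. ∎

**Theorem 7.** Draw $n$ independent points from a continuous distribution $p^*$. Let $\xi=C\sqrt{(d+\log(1/\delta))/n}$, where $C$ is a sufficiently large universal constant. With probability at least $1-\delta$, both of the following hold.

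1. $|\epsilon_n^*-\epsilon^*_{\mathsf{TV}}(p^*)|\le\xi$.
2. For every $\epsilon$ and every replacement of at most $\epsilon n$ points, each Tukey median $\hat\mu$ of the corrupted sample satisfies $D(\hat\mu,p^*)\ge R(p^*,\epsilon)-\epsilon-\xi$.

In particular, for $p^*=N(\mu,\Sigma)$ with $d\ge3$ and $\epsilon+\xi<0.28$,
$$\|\Sigma^{-1/2}(\hat\mu-\mu)\|\le\Phi^{-1}(0.72+\epsilon+\xi).$$

*Proof.* Let $\hat p$ be the clean empirical distribution. Put
$$\eta=\sup_{F,c}\big|\mathbb E_{\hat p}(c-F)_+-\mathbb E_{p^*}(c-F)_+\big|,$$
where $c\in[0,1]$ and $F$ ranges over convex combinations of indicators of halfspaces. Taking $c=1$ shows that $\widetilde{\mathsf{TV}}(\hat p,p^*)\le\eta$.

Halfspaces have VC dimension $d+1$, and hence Rademacher complexity $O(\sqrt{d/n})$ (Devroye and Lugosi, 2001). This order is preserved by taking convex hulls, adding bounded constants, and composing with a $1$-Lipschitz function (Ledoux and Talagrand, 1991, Theorem 4.12). Symmetrization and the bounded differences inequality give $\eta\le\xi/2$ with probability at least $1-\delta$.

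Fix a cover, and write $F_w=\sum_iw_i\mathbf 1_{H_i}$ for a probability vector $w$. For every distribution $p$,
$$\min_{q\le p,\ |q|=1-\epsilon}\ \max_iq(H_i)=\max_w\min_q\int F_w\,dq=\max_w\max_{c\in[0,1]}\big[(1-\epsilon)c-\mathbb E_p(c-F_w)_+\big].\tag{14}$$
The first equality is the minimax theorem, since only the masses of finitely many cells matter. For the second, write $\int F_w\,dq=(1-\epsilon)c-\int(c-F_w)\,dq$. This is at least the bracket. Equality holds when $q$ keeps the smallest values of $F_w$ and $c$ is their $(1-\epsilon)$-quantile.

Thus the left side of (14) changes by at most $\eta$ when $p^*$ is replaced by $\hat p$, uniformly over covers and over $\epsilon$. Lemma 1 gives $R(\hat p,\epsilon)\ge R(p^*,\epsilon)-\eta$. Applying (1) to $\hat p$, we find $D(\hat\mu,p^*)\ge R(p^*,\epsilon)-\epsilon-2\eta$. This is assertion 2.

It also follows that if $\epsilon$ is a breaking level for one of $p^*,\hat p$, then $\epsilon+\eta$ is a breaking level for the other. Almost surely, every hyperplane has $\hat p$-mass at most $d/n$. Lemma 3 and Theorem 1 then give $\epsilon^*_{\mathsf{TV}}(p^*)\le\epsilon_n^*+2d/n+\eta$.

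Conversely, $\epsilon=\epsilon^*_{\mathsf{TV}}(p^*)+\eta$ is a breaking level for $\hat p$. For its cover, maximize $|q|$ subject to $q\le\hat p$ and the at most $d$ constraints $q(H_i)\le\epsilon$. An optimal vertex of this linear program keeps at most $d$ sample points fractionally. Discard those points, and then further ones until exactly $\lceil\epsilon n\rceil+d$ points are missing. Lemma 2 gives $\epsilon_n^*\le\epsilon+(d+1)/n$, a bound that is trivial if there are too few points to do this. Assertion 1 follows. ∎

## 6 Open Problem

By Theorem 1, the TV breakdown point at the Gaussian is nonincreasing in $d$. By Theorem 5, it converges to a constant in $[0.28,\epsilon_G]$. We have not determined this constant, and we have not shown that it differs from $\epsilon_G$. It is also open whether the worst case over continuous elliptical distributions equals $5/18$ for every $d\ge4$.
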